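# Higher-degree Stochastic Dominance and Market Equilibrium: What Survives Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Dominance (SD) tests of the market portfolio restrict a representative investor, but the arguments for the restrictions concern individuals. We determine what the individual restrictions imply in a complete one-period market with common beliefs and finitely many scenarios. If the first $N\ge3$ derivatives of every investor's utility alternate in sign on the positive half-line, then the pricing kernel decreases with the market return and its $(N-2)$th root is convex. Conversely, every kernel that has these two properties strictly is an equilibrium kernel. For infinite degree, and for standard risk aversion, the same holds with log-convexity. If the signs are imposed only over each investor's own range of outcomes, all degrees $N\ge3$ have the implications of the third degree, up to boundary cases. For every finite $N\ge3$, the resulting test is a linear or second-order cone program. We also classify the unit-free pointwise SD criteria that admit exponential utility and survive aggregation. When investors can hold only long positions in a given list of assets, the exact equilibrium test is NP-hard at every degree $N\ge2$.

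**Keywords:** Stochastic Dominance, Higher-order Risk Preferences, Aggregation, Market Portfolio Efficiency, Pricing Kernel.

## 1 Introduction

A portfolio is Stochastic Dominance (SD) efficient if some investor in a given class would choose it. The leading application is to the market portfolio ([Post03], [PV07], [PK13], [PFK15], [Post16]). Fang and Post [FP17] give exact efficiency tests up to the fifth degree. They interpret the fitted marginal utility as the pricing kernel of a representative investor, and measure how the pricing errors grow as further preference restrictions are added. Parametric studies such as [Dit02] reason in a similar way.

The case for prudence, temperance and their higher-order relatives rests on individual behavior ([Kim93], [CP96], [ES06]). The market portfolio is a sum of individual portfolios, and nobody needs to hold it. We therefore ask: *if every investor obeys a higher-degree restriction, what must be true of the market?*

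We answer this question for complete one-period markets with common beliefs and finitely many scenarios. The pricing kernel $m$ must be a non-increasing function of the market return, with the following curvature.

| Assumption on every investor | Curvature | Valid test |
|---|---|---|
| Alternating signs up to order $N\ge3$, on her own range of outcomes | $m$ convex | Third-degree SD (TSD) |
| Alternating signs up to finite order $N\ge3$, on $(0,\infty)$ | $m^{1/(N-2)}$ convex | A second-order cone program |
| Alternating signs of all orders on $(0,\infty)$, or standard risk aversion | $\log m$ convex | Decreasing Absolute Risk Aversion (DARA) SD |

Our main result is that this list is complete. Every kernel that meets the monotonicity and curvature conditions strictly arises in an economy of such investors (Theorem 1). Assumptions on arbitrarily many individual derivatives thus leave only restrictions of order at most three. In particular, the market can fail the fourth-degree test although every investor satisfies the assumptions of every degree.

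We strengthen this conclusion in three ways. For finite $N$, finitely many investors reproduce a prescribed, strictly admissible representative utility on a whole compact interval (Theorem 2). On the half-line, one fixed utility function for each $N$ generates all the strict kernels, through differences in wealth alone (Theorem 3). Among unit-free pointwise criteria that admit exponential utility, only second-degree SD (SSD) and a one-parameter family between TSD and DARA SD survive aggregation (Theorem 4).

Completeness matters. If only the listed base assets can be held, without short sales, it is NP-hard to decide whether the market portfolio is an equilibrium (Theorem 5).

Several ingredients are known. Risk tolerances add up under efficient risk sharing [Wils68]. The SSD efficient set is convex in complete markets but not in general [DR82]. The slope of aggregate risk tolerance is an average of the individual slopes, so prudence and DARA are inherited, while heterogeneity adds convexity to risk tolerance [HHK07]. Our necessary conditions combine this reasoning with the representation theorem of [Will56]. The contribution lies in the converse statements.

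The closest earlier work is [Hara07]. It shows that risk aversion alone implies only a positive, decreasing kernel, and it describes the representative investors generated by power utilities. We are not aware of such a description for the higher-degree SD classes. Our results follow the tradition of the Sonnenschein–Mantel–Debreu theorem [Deb74], and Theorem 3 parallels its version with identical preferences [KK86].

All proofs are in Appendix A. Appendix B states the optimization problem for the equilibrium test.

## 2 Preliminaries

There are $R$ scenarios with probabilities $p_r>0$, on which all investors agree. The market portfolio has gross return $x^*_r>0$ in scenario $r$. Its distinct values are $z_1<\cdots<z_T$, with $T\ge2$. Wealth is measured in units of initial market value. A *kernel* is a vector $m$ with positive entries; the price of a payoff $x$ is proportional to $\mathbb E[mx]$.

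A *utility function* is a concave $C^1$ function $u$ with $u'>0$, defined on an open interval within $(0,\infty)$. For $3\le N\le\infty$, let

$$\mathcal U_N:=\{u\in C^N:(-1)^{j+1}u^{(j)}\ge0\text{ for all integers }1\le j\le N\},$$

$$\mathcal H_N:=\{u\in\mathcal U_N: u\text{ has domain }(0,\infty)\}.$$

In $\mathcal U_N$, the domain may differ between investors. This matches the efficiency system of [FP17], which constrains derivatives only over the range of the evaluated portfolio. The class $\mathcal H_\infty$ is that of mixed risk aversion [CP96]. The domain is known to affect dominance relations from the fourth degree on ([FP22], [WW25]), so we treat both conventions.

For $0\le\gamma\le1$, put $\varphi_\gamma(y):=(y^\gamma-1)/\gamma$, with $\varphi_0:=\log$. Let $\mathcal K_\gamma$ be the class of utility functions for which $\varphi_\gamma(u')$ is convex. If $u\in C^3$ and $u''<0$, this means

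$$\kappa_u:=\frac{u'u'''}{(u'')^2}\ge1-\gamma. \tag{1}$$

The ratio $\kappa_u$ is absolute prudence divided by absolute risk aversion. Thus $\mathcal K_1$ is the TSD class and $\mathcal K_0$ is the DARA class. The class $\mathcal S$ of standard risk aversion [Kim93] consists of the $C^4$ members of $\mathcal K_0$ with $u''u^{(4)}\ge(u''')^2$.

**Definition 1 (Index).** A class $\mathcal V$ of utility functions has index $\gamma$ if one of the following holds:

- (i) $\gamma=1$ and $\mathcal U_\infty\subseteq\mathcal V\subseteq\mathcal K_1$;
- (ii) $\gamma=1/(N-2)$ and $\mathcal H_N\subseteq\mathcal V\subseteq\mathcal K_\gamma$, for a finite $N\ge3$;
- (iii) $\gamma=0$ and $\mathcal H_\infty\subseteq\mathcal V\subseteq\mathcal K_0$.

**Definition 2 (Equilibrium kernel).** A kernel $m$ is a $\mathcal V$-equilibrium kernel with $H$ investors if there are $u_i\in\mathcal V$, multipliers $\lambda_i>0$, and payoffs $w_{i,r}$ in the domain of $u_i$, such that

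$$u_i'(w_{i,r})=\lambda_im_r,\qquad\sum_{i=1}^Hw_{i,r}=x_r^*\qquad\text{for all }i,r. \tag{2}$$

If investor $i$ initially owns the share $\mathbb E[mw_i]/\mathbb E[mx^*]$ of the market, then (2) describes a complete-market equilibrium with interior optima. SD efficiency tests correspond to $H=1$.

**Definition 3 (Representative investor).** Suppose $u_i''<0$ for all $i$. Investor $i$ has demand function $I_i(y):=(u_i')^{-1}(\lambda_iy)$. The representative investor has the utility $v$ for which $v'$ is the inverse of $I:=\sum_iI_i$.

**Definition 4 (Kernel cone).** Let $\alpha_t:=(z_{t+1}-z_t)/(z_{t+1}-z_{t-1})$. The cone $\mathcal M_\gamma$ consists of the vectors $m$ that take a common value $\mu_t$ on the scenarios with $x_r^*=z_t$, where

$$\mu_1\ge\cdots\ge\mu_T\ge0,\qquad \mu_t\le\big(\alpha_t\mu_{t-1}^\gamma+(1-\alpha_t)\mu_{t+1}^\gamma\big)^{1/\gamma},\quad 1<t<T. \tag{3}$$

For $\gamma=0$, the last expression is $\mu_{t-1}^{\alpha_t}\mu_{t+1}^{1-\alpha_t}$. A member is *strict* if all inequalities in (3) are strict.

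For positive $\mu$, write $g_t:=\varphi_\gamma(\mu_t)$ and $\sigma_t:=(g_{t+1}-g_t)/(z_{t+1}-z_t)$. Then (3) says that $\sigma_1\le\cdots\le\sigma_{T-1}\le0$.

## 3 Local analysis

We begin with a consequence of classical integral representations.

**Lemma 1 (Curvature bound).** The class $\mathcal U_N$ has index $1$ for $3\le N\le\infty$. The class $\mathcal H_N$ has index $1/(N-2)$ for $3\le N<\infty$. The classes $\mathcal H_\infty$, $\mathcal S$ and $\mathcal K_0$ have index $0$.

Differentiating $v'(I(y))=y$ twice gives

$$\kappa_v(I(y))=-\frac{yI''(y)}{I'(y)}. \tag{4}$$

Since demand functions add up, $\kappa_v$ is a weighted average of the individual ratios, as in [HHK07]. The bound (1) therefore passes to the market. Higher derivatives behave very differently.

**Lemma 2 (Arbitrary higher derivatives).** Let $k\ge3$, and let $u$ be a $C^k$ utility function with $u''<0$. Take a point $x_0$ in its domain and any numbers $v_1,\dots,v_k$ with

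$$v_1>0>v_2,\qquad v_1v_3/v_2^2>\kappa_u(x_0).$$

There are $c>0$ and $\tilde u\in\mathcal H_\infty$ such that the two investors $u(\cdot/c)$ and $\tilde u$ have a representative investor whose first $k$ derivatives, at some wealth level, are $v_1,\dots,v_k$. The function $\tilde u'$ is a positive constant plus a finite positive combination of decreasing exponentials.

No condition is placed on $v_4,\dots,v_k$. The second investor has very little risk tolerance, but it changes quickly, so she can control the higher derivatives of aggregate demand.

## 4 Global analysis

To match a whole kernel, we use investors who behave like portfolio insurers. A floor on wealth turns an optimal payoff into a bond plus a call option [GV89], and call options generate all increasing convex payoffs [BL78]. The point for our purposes is that a floor can be imitated by adding a steep exponential to marginal utility. This respects the sign restrictions of *every* order.

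In the three cases of Definition 1, with $n:=N-2$, set

$$\text{(i) } h(x):=1-x,\qquad\text{(ii) } h(x):=(1-x/n)_+^n,\qquad\text{(iii) } h(x):=e^{-x}.$$

In case (ii), let $h_k$ be the convolution of $h$ with a $C^\infty$ probability density supported in $[-1/k,1/k]$. Otherwise let $h_k:=h$. Define

$$f_k(x):=h_k(x)+e^{-kx},\qquad x\in\mathbb R.$$

**Lemma 3 (Insured investors).** Let $\mathcal V$ have index $\gamma$. The inverse $L_k:=f_k^{-1}$ is smooth and decreasing on $(0,\infty)$, and converges uniformly on compact sets to

$$L(y):=(-\varphi_\gamma(y))_+.$$

For $s\in\mathbb R$ and $c,q>0$, the function $s+cL_k(y/q)$ is, where positive, the demand function of an investor in $\mathcal V$.

The limiting demands are hinge functions of $\varphi_\gamma(y)$, with a freely chosen kink:

$$q^\gamma L(y/q)=\big(\varphi_\gamma(q)-\varphi_\gamma(y)\big)_+. \tag{5}$$

A fixed-point argument turns approximation by hinges into exact market clearing.

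**Proposition 1 (Global necessary conditions).** If $\mathcal V\subseteq\mathcal K_\gamma$, every $\mathcal V$-equilibrium kernel belongs to $\mathcal M_\gamma$.

**Proposition 2 (Global sufficient conditions).** If $\mathcal V$ has index $\gamma$, every strict member of $\mathcal M_\gamma$ is a $\mathcal V$-equilibrium kernel with $\lfloor T/2\rfloor$ investors.

From the fourth degree on, this number cannot be reduced.

**Proposition 3 (Number of investors).** Let $4\le N\le\infty$, and let $\mathcal V$ be $\mathcal U_N$ or $\mathcal H_N$, with index $\gamma$. For every $T\ge2$, there is a market with $T$ scenarios and a strict member of $\mathcal M_\gamma$ that requires $\lfloor T/2\rfloor$ investors from $\mathcal V$.

## 5 Equilibrium conditions

An analyst observes the returns $x_1,\dots,x_M$ of some of the traded assets. We use the mini-max pricing error of [FP17], but let the kernel come from any finite number of investors:

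$$\theta(\mathcal V):=\inf\Big\{\max_j\mathbb E[m(x_j-x^*)]:\ \mathbb E[m]=1,\ m\text{ is a }\mathcal V\text{-equilibrium kernel}\Big\}.$$

Let $\theta_\gamma$ be the minimum of the same objective over $m\in\mathcal M_\gamma$ with $\mathbb E[m]=1$. Thus $\theta_1$ is the TSD efficiency statistic, and $\theta_0$ is the exact DARA SD efficiency statistic.

**Theorem 1 (Testable implications in complete markets).** Let $\mathcal V$ have index $\gamma$. The set of $\mathcal V$-equilibrium kernels contains every strict member of $\mathcal M_\gamma$, and its closure is the convex cone $\mathcal M_\gamma$. Hence $\theta(\mathcal V)=\theta_\gamma$. In particular, in every data set,

$$\theta(\mathcal U_3)=\theta(\mathcal U_4)=\cdots=\theta(\mathcal U_\infty)=\theta_1,$$

$$\theta(\mathcal H_\infty)=\theta(\mathcal S)=\theta(\mathcal K_0)=\theta_0,$$

and $\theta(\mathcal H_N)=\theta_{1/(N-2)}$ is non-decreasing in $N$ with limit $\theta_0$.

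For finite degrees, the converse also holds over a continuum of market outcomes.

**Theorem 2 (Exact representative investor).** Let $3\le N<\infty$, and let $\mathcal V$ be $\mathcal U_N$ or $\mathcal H_N$, with index $\gamma$. Let $0<a<b$, and let $v\in C^N[a,b]$ satisfy $v'>0>v''$ and $\kappa_v>1-\gamma$ throughout. There are finitely many $u_i\in\mathcal V$ and positive sharing rules $W_i$ such that

$$\sum_iW_i(x)=x,\qquad u_i'(W_i(x))=v'(x)\qquad\text{for all }x\in[a,b].$$

One economy thus supports the kernel $v'(x^*)$ for every distribution of $x^*$ on $[a,b]$, whatever the signs of $v^{(4)},\dots,v^{(N)}$.

Assuming identical preferences does not restore the lost restrictions.

**Theorem 3 (Identical investors).** Let $3\le N\le\infty$, and let $\gamma$ be the index of $\mathcal H_N$. There is a single $u\in\mathcal H_N$, depending only on $N$, with the following property. For every finite-scenario market and every strict $m\in\mathcal M_\gamma$, there are at most $T+1$ groups of investors, with population shares $\omega_i>0$, multipliers $\lambda_i>0$ and positive payoffs $w_i$, such that

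$$u'(w_{i,r})=\lambda_im_r,\qquad\sum_i\omega_iw_i=x^*,\qquad\sum_i\omega_i=1.$$

For $N=\infty$, one may take

$$u'(x)=\frac{e^{-x}}x+\sum_{k=1}^\infty\frac1{k!}\,e^{-x/(k!)^2}.$$

The groups differ only in initial wealth.

## 6 Aggregation conditions

One might hope to design another higher-order criterion that aggregates better. We now rule this out for criteria stated as pointwise conditions on derivatives.

**Definition 5 (Pointwise criterion).** A unit-free pointwise criterion of order $k\ge3$ is a closed convex cone $\mathcal Q\subseteq\{v\in\mathbb R^k:v_1\ge0\ge v_2\}$ that is invariant under $(v_j)\mapsto(c^jv_j)$ for all $c>0$. It *admits* a $C^k$ utility function, on any interval, if $(u',\dots,u^{(k)})\in\mathcal Q$ everywhere. It *survives aggregation* if it admits every representative investor of two admitted investors with $u''<0$.

Convexity reflects that a unanimous ranking is preserved when utility functions are added. The invariance says that the currency unit is irrelevant. The classes $\mathcal U_k$ and $\mathcal S$, and the smooth members of $\mathcal K_\gamma$, are defined by such criteria.

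**Theorem 4 (Criteria that survive aggregation).** Let $\mathcal Q$ be a unit-free pointwise criterion that admits exponential utility. It survives aggregation if and only if, on the region $v_1>0>v_2$, it either imposes no condition or imposes exactly

$$v_1v_3\ge(1-\gamma)v_2^2\qquad\text{for some }\gamma\in[0,1].$$

The first alternative is SSD. The second runs from DARA SD at $\gamma=0$ to TSD at $\gamma=1$.

## 7 Incomplete markets

So far, the observed assets have been part of a complete market. Suppose instead that investors can hold only convex combinations of $x_1,\dots,x_M$, and that each maximizes expected utility of gross return. The market weights are then consistent with equilibrium precisely when they are a convex combination of individually optimal weights.

**Theorem 5 (Hardness in incomplete markets).** Given base assets with positive rational returns in equally likely scenarios, it is NP-hard to distinguish between the following cases:

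- (a) the equally weighted portfolio is the average of optimal portfolios of two investors in $\mathcal H_\infty$;
- (b) it is not a convex combination of optimal portfolios for any utility functions on $(0,\infty)$.

The exact equilibrium test is therefore NP-hard for every class of utility functions on $(0,\infty)$ that contains $\mathcal H_\infty$. This includes the SSD class, for which efficiency can be tested by linear programming. Unless P = NP, the non-convexity found by [DR82] cannot be repaired by a polynomial-time test.

## 8 Illustration ($T=4$)

Take four equally likely scenarios with

$$x^*=(0.8,\ 1.0,\ 1.2,\ 1.4),\qquad m\propto(100,\ 90,\ 82,\ 81).$$

Let the base assets be the four state-contingent claims priced by $m$. The market holds each in a positive amount, so a single investor who chooses $x^*$ must have marginal utility proportional to $m$.

The second differences of $(100,90,82,81)$ are $2$ and $7$. Temperance, $u^{(4)}\le0$, requires them to be non-increasing. The market is therefore inefficient at every degree $N\ge4$.

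However, $90^2<100\cdot82$ and $82^2<90\cdot81$, so $m$ is a strict member of $\mathcal M_0$. By Proposition 2, it is the equilibrium kernel of two investors in $\mathcal H_\infty$. As $k\to\infty$, the payoffs constructed in the proof approach

$$w_1\approx(0.4,\ 0.6,\ 0.8,\ 0.826),\qquad w_2\approx(0.4,\ 0.4,\ 0.4,\ 0.574).$$

The second investor protects a floor and shares only in the best scenario. Her entry flattens the kernel abruptly, which the single-investor test records as a violation of temperance.

## 9 Discussion

The tests of [FP17] address whether one investor of a given type would hold the index. Our results apply when such a test is read as evidence about the investors who make up the market.

Their Table I reports median annualized pricing errors of 4.39, 4.53 and 4.57 percent for degrees three, four and five. In a complete market, the statistic for the hypothesis that all investors lie in $\mathcal U_4$, or in $\mathcal U_5$, is the third-degree statistic. The increments beyond it test the additional assumption that one such investor represents the market. The same applies to the step from DARA SD to standard SD.

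Higher-order signs do carry information when they hold on the whole half-line. They then raise the lower bound on $\kappa_v$ to $(N-3)/(N-2)$. Theorem 1 also gives DARA SD a new foundation: it is the sharp equilibrium test of mixed risk aversion.

The analysis has limits. We do not classify the boundary points of $\mathcal M_\gamma$, which have no effect on the statistic. We do not treat a common bounded domain prescribed for all investors. Bounds on the level of risk aversion can exclude the investors of Lemma 3 and may yield further implications. Finally, Theorem 5 concerns exact equilibrium and makes no claim about approximate tests.

## Appendix A: Formal proofs

We write $\varphi$ for $\varphi_\gamma$, and use two representation theorems for functions on $(0,\infty)$. If $n\ge1$ and $(-1)^jf^{(j)}\ge0$ for $j=0,\dots,n+1$, then [Will56]

$$f(x)=\int_{[0,\infty)}(1-ax)_+^n\,d\nu(a) \tag{6}$$

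for a positive measure $\nu$. If the signs hold for all $j$, Bernstein's theorem [Wid41] gives the same representation with integrand $e^{-ax}$. In both cases, $\nu$ has total mass $f(0+)$.

We also use that a convex set contains the interior of its closure. This holds in finite dimension, and in a Banach space whenever the set has an interior point.

**Proof of Lemma 1.** For $u\in\mathcal U_N$, the function $u'$ is convex. For $u\in\mathcal H_N$ with $n=N-2$ finite, (6) expresses $u'(x)^{1/n}$ as the $L^n(\nu)$ norm of $(1-ax)_+$. This integrand is non-negative and convex in $x$, so its norm is convex by Minkowski's inequality. For $u\in\mathcal H_\infty$, both $u'$ and $-u''$ are Laplace transforms of positive measures. The Cauchy–Schwarz inequality gives $u'u'''\ge(u'')^2$ and $u''u^{(4)}\ge(u''')^2$. Hence $\mathcal H_\infty\subseteq\mathcal S\subseteq\mathcal K_0$. □

**Proof of Lemma 2.** Put $y_0:=v_1$. Let $I$ be the inverse, near $x=0$, of $\sum_{j=1}^kv_jx^{j-1}/(j-1)!$. It suffices to construct an aggregate demand with the same derivatives as $I$ at $y_0$, of orders $1,\dots,k-1$.

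Let $I_u(y):=(u')^{-1}(u'(x_0)y/y_0)$. Then $cI_u$ is a demand function for $u(\cdot/c)$. For small $\eta>0$, choose $c>0$ so that $P:=I-cI_u$ has $P'(y_0)=-\eta$. As $\eta\to0$, the derivatives of $P$ at $y_0$ stay bounded, and (4) gives

$$P''(y_0)\to a:=\frac{|I'(y_0)|}{y_0}\Big(\frac{v_1v_3}{v_2^2}-\kappa_u(x_0)\Big)>0.$$

The derivatives at zero of $\tau\mapsto[P(y_0+\eta\tau)-P(y_0)]/\eta^2$ therefore converge to those of $-\tau+a\tau^2/2$. So the derivatives at zero of its local inverse $\tau_\eta(\xi)$ converge to those of

$$\tau_0(\xi)=\big(1-\sqrt{1+2a\xi}\big)/a.$$

Now $-\tau_0'(\xi)=\mathbb E[e^{-\xi aZ^2}]$ for a standard normal $Z$. Thus the vector $\big((-1)^j\tau_0^{(j)}(0)\big)_{j=1}^{k-1}$ lists the moments of $aZ^2$ of orders $0,\dots,k-2$. It is interior to the convex cone generated by $(1,b,\dots,b^{k-2})$, $b>0$. Otherwise, separation would give a non-zero polynomial that is non-negative on $(0,\infty)$ and has non-positive expectation at $aZ^2$.

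Enclose this vector in the interior of a simplex within the cone. We obtain finitely many fixed $b_l>0$ and, for all small $\eta$, uniformly bounded weights $\omega_l\ge0$ with

$$(-1)^j\tau_\eta^{(j)}(0)=\sum_l\omega_lb_l^{j-1},\qquad j=1,\dots,k-1.$$

Define

$$\tilde u'(x):=y_0+\eta\sum_l\frac{\omega_l}{b_l}\Big(e^{-b_l(x-1)/\eta^2}-1\Big).$$

The constant term is positive for small $\eta$, so $\tilde u\in\mathcal H_\infty$. At $x=1$, this function agrees to order $k-1$ with $y_0+\eta\tau_\eta((x-1)/\eta^2)$, which is the inverse of $1+P-P(y_0)$. Hence $cI_u+(\tilde u')^{-1}$ has the required derivatives. □

**Proof of Lemma 3.** Each $f_k$ is smooth, has $f_k'<0$, and takes every positive value. In cases (i) and (iii), $(-1)^jf_k^{(j)}\ge0$ for all $j\ge1$. In case (ii), $(-1)^jh^{(j)}$ is a non-negative function for $j\le n$ and a positive point mass for $j=n+1$. The signs therefore hold for $f_k$ up to order $N-1$.

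In cases (ii) and (iii), $f_k$ is positive everywhere. Thus $qf_k((x-s)/c)$, restricted to those $x>0$ where it is positive, is the marginal utility of a member of $\mathcal U_\infty$, $\mathcal H_N$ or $\mathcal H_\infty$, respectively. Its inverse is $s+cL_k(y/q)$.

As $k\to\infty$, we have $f_k(x)\to\infty$ for $x<0$, and $f_k(x)\to h(x)<1$ for $x>0$. Hence $L_k(y)\to0$ for $y\ge1$, and $L_k(y)\to h^{-1}(y)=-\varphi(y)$ for $0<y<1$. Monotone functions that converge pointwise to a continuous limit converge uniformly on compact sets. □

**Proof of Proposition 1.** If $m_r>m_s$, concavity gives $w_{i,r}<w_{i,s}$ for all $i$, so $x^*_r<x^*_s$. Thus $m$ is a non-increasing function of $x^*$.

Take scenarios at three consecutive market levels and relabel them $1,2,3$. If $g_2=g_3$, then $\sigma_1\le0=\sigma_2$. Otherwise $w_{i,2}<w_{i,3}$, and

$$(g_1-g_2)(w_{i,3}-w_{i,2})\ge(g_2-g_3)(w_{i,2}-w_{i,1})$$

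for every $i$. This is trivial if $w_{i,2}\le w_{i,1}$. If not, it follows from convexity of $\varphi(u_i'/\lambda_i)$, which is an increasing affine transform of $\varphi(u_i')$. Summing over $i$ gives $\sigma_1\le\sigma_2$. □

**Proof of Proposition 2.** Set $\beta_1:=1/|\sigma_1|$ and $\beta_j:=1/|\sigma_j|-1/|\sigma_{j-1}|$ for $1<j<T$. Strictness makes all $\beta_j$ positive, and

$$z_t=z_1+\sum_{j=1}^{T-1}\beta_j(g_j-g_t)_+,\qquad t=1,\dots,T. \tag{7}$$

The $T-1$ hinge vectors in (7) form a triangular basis of the vectors with first coordinate zero.

Split $\{1,\dots,T-1\}$ into $H=\lfloor T/2\rfloor$ groups $\{1,2\},\{3,4\},\dots$, the last possibly a singleton. For a positive vector $b\in\mathbb R^{T-1}$ and a group $G$, define $c_G$ and $q_G$ by

$$c_G:=\sum_{j\in G}b_j,\qquad c_G\,\varphi(q_G)=\sum_{j\in G}b_jg_j.$$

No $g_t$ lies strictly between the kinks of one group. By (5), therefore,

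$$c_Gq_G^\gamma L(\mu_t/q_G)=\sum_{j\in G}b_j(g_j-g_t)_+. \tag{8}$$

Put

$$X_{G,t}^k(b):=c_Gq_G^\gamma\big[L_k(\mu_t/q_G)-L_k(\mu_1/q_G)\big]\ge0.$$

Let $F^k(b)$ be the coordinates of $\sum_GX_G^k(b)$ in the hinge basis. Fix a closed ball centered at $\beta$ inside the positive orthant. On this ball, $F^k$ is continuous and converges uniformly to the identity, by Lemma 3 and (8). For large $k$, the map $b\mapsto\beta+b-F^k(b)$ sends the ball into itself. Brouwer's theorem gives a $b$ with $F^k(b)=\beta$.

Give investor $G$ the payoff $z_1/H+X^k_{G,t}(b)$ whenever $x^*=z_t$. These payoffs are positive, and by (7) they sum to $x^*$. Each has the form $s+cL_k(m/q)$, so Lemma 3 gives (2). □

**Proof of Proposition 3.** Choose $\mu_t$ with $g_t=T-t$. For $k=1,2,\dots$, take the market with

$$z_1=1,\qquad z_{t+1}-z_t=\lceil t/2\rceil+t/k.$$

The kernel is strict in each of these markets. Suppose that the same number $H$ of investors suffices for infinitely many $k$. It is enough to show that $H\ge\lfloor T/2\rfloor$.

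By Lemma 1, each investor's increments $w_{t+1}-w_t$ are positive and non-decreasing in $t$. They are bounded, so along a subsequence they converge for all investors. Write $d_1\le\cdots\le d_{T-1}$ for the limits of one investor. Summed over investors, these limits equal $\lceil t/2\rceil$. Hence every investor has $d_{2j-1}=d_{2j}$ whenever $2j<T$.

*Claim.* If $d_t=d_{t+1}=d>0$, then $d_s=d$ for all $s\ge t$.

For $\mathcal U_N$, consider the second divided differences of $u'/\lambda$ at consecutive payoffs. They are non-negative and non-increasing, because $u'''\ge0\ge u^{(4)}$. For $s\ge t$, their limits are $(1/d_s-1/d_{s+1})/(d_s+d_{s+1})$. The limit at $s=t$ is zero, so all later ones are zero.

For $\mathcal H_N$ with $n=N-2\ge2$ finite, apply (6) to $x\mapsto u'(w_t+x)/\lambda$. The representing measures have mass $\mu_t$. Pass to a weak limit on the compact space $[0,\infty]$, and discard the mass at infinity, where the integrand vanishes for $x>0$. We obtain a measure $\nu$ of mass at most $\mu_t$. The functions converge, uniformly on compact subsets of $(0,\infty)$, to its transform $f$. In particular,

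$$f(d_t+\cdots+d_{s-1})=\mu_s,\qquad s>t. \tag{9}$$

In the norm of $L^n(\nu)$,

$$2\mu_{t+1}^{1/n}=\|2(1-ad)_+\|\le\|1+(1-2ad)_+\|\le\mu_t^{1/n}+\mu_{t+2}^{1/n}=2\mu_{t+1}^{1/n}.$$

Equality in Minkowski's inequality forces $(1-2ad)_+$ to be a positive constant $\nu$-almost everywhere. Thus $\nu$ is a point mass. For $N=\infty$, the same conclusion follows from Bernstein's representation and equality in

$$\mu_{t+1}^2=f(d)^2\le\nu([0,\infty))\,f(2d)\le\mu_t\mu_{t+2}=\mu_{t+1}^2.$$

In either case, $\varphi(f)$ is affine where $f>0$. Since the $g_s$ are equally spaced, (9) proves the claim.

It follows that each investor's sequence $0,d_1,\dots,d_{T-1}$ increases at most once. The aggregate sequence $0,1,1,2,2,\dots$ increases $\lfloor T/2\rfloor$ times. Hence $H\ge\lfloor T/2\rfloor$. □

**Proof of Theorem 1.** Power means with exponent $\gamma\le1$ are continuous, concave and positively homogeneous. So $\mathcal M_\gamma$ is a closed convex cone, and the sum of a member and a strict member is strict. The kernel $1/x^*$ is strict, since $1/z$ is strictly decreasing and strictly log-convex, and these power means are at least the geometric mean. Strict members are therefore dense. Propositions 1 and 2 identify the closure, and normalizing the approximating kernels gives $\theta(\mathcal V)=\theta_\gamma$.

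The displayed equalities follow from Lemma 1. As $\gamma\downarrow0$, the power means decrease to the geometric mean. The compact sets $\{m\in\mathcal M_\gamma:\mathbb E[m]=1\}$ thus decrease to the set for $\gamma=0$, which gives $\theta_\gamma\uparrow\theta_0$. □

**Proof of Theorem 2.** We work in the Banach space $C^{N-1}(Y)$, where $Y:=[v'(b),v'(a)]$. Consider the functions $f\in C^{N-1}(\mathbb R)$ that take every value in $Y$ and satisfy $f'<0$ and $(-1)^jf^{(j)}\ge0$ for $1\le j\le N-1$. If $\mathcal V=\mathcal H_N$, require also $f>0$. Let $\mathcal A$ be the set of finite sums of their inverses, restricted to $Y$. The inverses are closed under positive scaling and the addition of constants, so $\mathcal A$ is convex.

*Step 1: $\mathcal A$ has an interior point.* Take a small perturbation of $-\log y$ on $Y$. Using Taylor polynomials at the end points and a cut-off function, extend the perturbation to one with comparably small norm and fixed compact support in $(0,\infty)$. The inverse of the perturbed function equals $e^{-x}$ outside a fixed compact set, and is $C^{N-1}$-close to $e^{-x}$ on it. It therefore has all the required signs.

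*Step 2: the closure of $\mathcal A$ contains the open set*

$$\mathcal O:=\{I:\ \Psi:=I\circ\varphi^{-1}\text{ satisfies }\Psi'<0<\Psi''\text{ on }\varphi(Y)\}.$$

By density, it suffices to treat $I\in\mathcal O\cap C^\infty$. Let $\bar g$ be the right end point of $\varphi(Y)$. Extend $\Psi''$ to a smooth function $\psi\ge0$, compactly supported in $\varphi((0,\infty))$, with $\int_{\bar g}^\infty\psi=-\Psi'(\bar g)$. On $\varphi(Y)$, the function $\Psi(g)$ then equals $\int(s-g)_+\psi(s)\,ds$ up to a constant. By (5),

$$I(y)=\text{const}+\int_0^\infty L(y/q)\rho(q)\frac{dq}q=\text{const}+\int_0^\infty L(\tau)\rho(y/\tau)\frac{d\tau}\tau,$$

where $\rho(q):=q^{2\gamma}\psi(\varphi(q))\ge0$ is smooth with compact support in $(0,\infty)$.

Replace $L$ by $L_k$. The second integral shows convergence to $I$ in $C^{N-1}(Y)$, because all derivatives fall on $\rho$. For fixed $k$, the Riemann sums of the first integral converge in $C^{N-1}(Y)$, because $L_k$ is smooth. With the constant added, these sums belong to $\mathcal A$.

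*Step 3.* By Steps 1 and 2, $\mathcal O\subseteq\mathcal A$. The assumptions on $v$ say that $(v')^{-1}\in\mathcal O$. Write $(v')^{-1}=\sum_{i=1}^HI_i$ accordingly, and redistribute constants so that $I_i(v'(a))=a/H$. Each $I_i$ is then positive on $Y$. Take $W_i:=I_i\circ v'$, and let $u_i'$ be the corresponding $f$, restricted to those $x>0$ where it is positive. □

**Proof of Theorem 3.** With $h_k$ from case (ii) or (iii), define

$$u'(x):=\frac{e^{-x}}x+\sum_{k\ge1}\frac1{k!}h_k\Big(\frac x{(k!)^2}\Big),\qquad x>0.$$

We have $0\le h_k(x)\le e^{1-x}$. For large $k$, each derivative of $h_k$ is uniformly bounded near zero. The series may therefore be differentiated term by term on compact sets, and $u\in\mathcal H_N$. The function $u'$ decreases strictly from $\infty$ to $0$. Let $I$ be its inverse.

Fix $x>0$ and expand $k!\,u'((k!)^2x)$. The term coming from $e^{-x}/x$ tends to zero. The terms with index $j<k$ sum to at most $\sum_{l\ge k}l\,e^{1-l^2x}$, since the ratios $l=k!/j!$ are distinct integers. Those with $j>k$ sum to at most $e\sum_{j>k}k!/j!$. Both bounds tend to zero, and the remaining term tends to $h(x)$. Since $I>0$, inversion gives

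$$I(y/k!)/(k!)^2\to L(y),\qquad y>0. \tag{10}$$

Let $\mathcal D\subset\mathbb R^T$ be the convex hull of the vectors $(I(\lambda\mu_t))_t$, $\lambda>0$. Its closure contains $0$, as $\lambda\to\infty$ shows. Fix $c,q>0$. Put weight $c/(k!)^2$ on the vector with $\lambda=1/(q\,k!)$, and the remaining weight on $0$. By (10), the closure contains $(cL(\mu_t/q))_t$.

By (5), the closure thus contains the ray through each vector $((\varphi(q)-g_t)_+)_t$. Letting $q\to\infty$ adds the ray of positive constant vectors. Equation (7) now places $z$ in the interior of the closure, so $z\in\mathcal D$. Carathéodory's theorem gives a convex combination with at most $T+1$ terms. □

**Proof of Theorem 4.** The listed criteria survive aggregation by (4).

Conversely, suppose that $\mathcal Q$ survives. It contains $(c,-c^2,c^3,\dots)$ for every $c>0$. These vectors span $\mathbb R^k$, so $\mathcal Q$ is the closure of its interior. Dividing by $c$ and letting $c\to0$ shows that $(1,0,\dots,0)\in\mathcal Q$. Hence $\mathcal Q$ admits every $\tilde u$ in Lemma 2.

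On the region $v_1>0>v_2$, let $\kappa(v):=v_1v_3/v_2^2$. Let $\kappa_0\le1$ be its infimum over the part of $\mathcal Q$ in this region. If $\kappa(v)>\kappa_0$, choose an interior point $w$ of $\mathcal Q$ with $\kappa(w)<\kappa(v)$. The polynomial with derivatives $w_1,\dots,w_k$ at $x_0=1$ is admitted on a short interval. Lemma 2 then gives $v\in\mathcal Q$. Since $\mathcal Q$ is closed, it coincides on the region with $\{\kappa\ge\kappa_0\}$.

If $\kappa_0\ge0$, take $\gamma=1-\kappa_0$. If $\kappa_0<0$, some member in the region has $v_3<0$. Adding large multiples of $(1,0,\dots,0)$ shows that $\kappa_0=-\infty$. □

**Proof of Theorem 5.** We reduce from Set Splitting. An instance is a family of subsets $C$, each of size two or three, of a finite ground set. It is NP-complete to decide whether the elements $v$ can be given signs $\chi_v=\pm1$ so that every $C$ contains both signs [GJ79, problem SP4].

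*Construction.* Introduce an asset $0$, an asset for each element $v$, and an asset for each pair $(C,\epsilon)$ with $\epsilon=\pm1$. Let $M$ be the number of assets. Describe portfolio weights $\pi$ by the affine coordinates $e_j:=M^2\pi_j-M$, $j\ne0$. Then $|e_j|\le M^2$, and equal weights correspond to $e=0$.

Put $Q:=1024$, $\delta:=1/(5M^3)$ and $\eta_k:=Q^{25-k^2}$. Assign distinct labels $k(v)$, $k'(v)$ and $k(C,\epsilon)$, using consecutive integers from $6$ upward. Create one scenario for each of the following losses:

$$\begin{aligned}
\ell_{v,\epsilon}&=3+2\epsilon e_v+\delta\sum_{C\ni v}e_{C,\epsilon},\\
\ell_0&=4-\delta\sum_{C,\epsilon}|C|\,e_{C,\epsilon},\\
\ell[k]&=k-\eta_ke_v&&\text{for }k=k(v),\\
\ell[k]&=k+\eta_ke_v&&\text{for }k=k'(v),\\
\ell[k]&=k-\delta\eta_ke_{C,\epsilon}&&\text{for }k=k(C,\epsilon).
\end{aligned}$$

The portfolio return is $B$ minus the loss, where $B$ is the least integer exceeding all losses at the vertices of the simplex. The returns at these vertices define the base assets. The construction takes polynomial time.

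For a utility function $u$, the function $F(\ell):=u'(B-\ell)$ is positive and non-decreasing. The partial derivatives of expected utility with respect to $e$ are $-1/R$ times

$$\begin{aligned}
D_v&=2F(\ell_{v,+1})-2F(\ell_{v,-1})-\eta_{k(v)}F(\ell[k(v)])+\eta_{k'(v)}F(\ell[k'(v)]),\\
D_{C,\epsilon}&=\delta\Big(\sum_{v\in C}F(\ell_{v,\epsilon})-|C|F(\ell_0)-\eta_{k(C,\epsilon)}F(\ell[k(C,\epsilon)])\Big).
\end{aligned}$$

*If (b) fails, a splitting exists.* Some investor then has $\pi_0>0$. She can increase any $e_j$, so optimality requires $D_{C,\epsilon}\ge0$ for every $(C,\epsilon)$. As $F>0$, some $v\in C$ has $F(\ell_{v,\epsilon})>F(\ell_0)$, and hence $\ell_{v,\epsilon}>\ell_0$. The terms involving $\delta$ in these two losses total at most $4/5$ in absolute value, so $\epsilon e_v>0$. The signs of the $e_v$, with zeros resolved arbitrarily, split every $C$.

*If a splitting $\chi$ exists, (a) holds.* Take $e_v=\chi_v$ and $e_{C,\epsilon}=0$. All portfolio weights are positive. We have $\ell_0=4$, and $\ell_{v,\epsilon}$ equals $5$ if $\chi_v=\epsilon$ and $1$ otherwise. Put $\ell[k]:=k$ for $k=1,4,5$. Let $K$ consist of these three integers and all the labels.

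All derivatives $D_j$ vanish if $F(\ell[k])=a_kQ^{k^2}$ for $k\in K$, where

$$a_1=a_4=a_5=1,\qquad a_{k(v)}=2+\chi_v(1-Q^{-24}),\qquad a_{k'(v)}=2-\chi_v(1-Q^{-24}),$$

$$a_{k(C,\epsilon)}=j+(|C|-j)Q^{-24}-|C|Q^{-9}.$$

Here $j\in\{1,2\}$ counts the elements of $C$ with sign $\epsilon$. Every $a_k$ lies in $[1/2,3]$. We seek

$$F(\ell)=\sum_{i\in K}c_i\,Q^{\,i^2+2i(\ell-\ell[i])}.$$

The deviations $\zeta_k:=\ell[k]-k$ satisfy $|\zeta_k|\le1/(16k)$. The interpolation conditions read $c+Ec=a$, where $E$ has zero diagonal and, for $i\ne k$,

$$0<E_{ki}=Q^{-(i-k)^2+2i(\zeta_k-\zeta_i)}\le Q^{-|i-k|/2}.$$

The last step uses $2i|\zeta_k-\zeta_i|\le i/(8k)+1/8\le3|i-k|/8$. The row sums of $E$ are thus at most $2/31$. The system has a solution with $\|c-a\|_\infty\le6/29<1/2$, so all $c_i$ are positive.

Consequently $u'(x):=F(B-x)$ is a positive combination of decreasing exponentials, and $u\in\mathcal H_\infty$. By concavity, the portfolio is optimal for $u$. The same construction applies to the splitting $-\chi$, and the two portfolios average to $e=0$. □

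## Appendix B: Optimization problems

For $\mathcal H_N$ with $n=N-2$ finite, the statistic of Theorem 1 is the value of

$$\begin{aligned}
\min\ &\theta\\
\text{s.t. }&\sum_rp_rm_r(x_{j,r}-x_r^*)\le\theta,&&j=1,\dots,M,\\
&\sum_rp_rm_r=1,\qquad m_r=\mu_t\text{ whenever }x_r^*=z_t,\\
&\mu_1\ge\cdots\ge\mu_T\ge0,\\
&\mu_t\le\alpha_ta_t+(1-\alpha_t)b_t,&&1<t<T,\\
&0\le a_t\le(\mu_{t-1}\mu_t^{n-1})^{1/n},\quad0\le b_t\le(\mu_{t+1}\mu_t^{n-1})^{1/n},&&1<t<T.
\end{aligned}$$

To obtain the last two lines from (3), take $n$th roots and multiply by $\mu_t^{1-1/n}$. If $\mu_t=0$, both forms can be satisfied trivially.

A geometric-mean bound in $n$ variables can be written with $O(n)$ second-order cone constraints [BN01]. For $N=4$, the bounds are simply $a_t^2\le\mu_{t-1}\mu_t$ and $b_t^2\le\mu_{t+1}\mu_t$. The case $n=1$ is a linear program and also covers every $\mathcal U_N$. For $\mathcal H_\infty$, $\mathcal S$ and $\mathcal K_0$, replace the last two lines by the convex constraints $\mu_t\le\mu_{t-1}^{\alpha_t}\mu_{t+1}^{1-\alpha_t}$.
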